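# Optimal PageRank approximation by balanced sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Li and Cheng approximate PageRank by running power iteration on a sample of the transition matrix, drawn either once (direct sampling) or at every step (adaptive sampling). Their error bounds depend on the size of the graph and can grow exponentially with the number of iterations. We replace their independent sampler by a balanced one and determine the best error that a sample of given size can achieve. Every weighted directed graph on $n$ nodes, with any given damping factor, has a reweighted subgraph with $O(n/\varepsilon)$ edges that preserves every entry of every personalized PageRank vector within $\varepsilon$. The constant is absolute. More precisely, $O(nk)$ edges give entrywise error at most $1/k$ times the PageRank mass outside the $k$ largest entries, and the global PageRank vector can be kept exactly. We prove the same error bound for adaptive sampling, give a construction that runs in nearly linear time for fixed $\varepsilon$, and prove matching lower bounds in every $\ell_p$ norm.

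**Keywords** PageRank · Balanced sampling · Graph sparsification · Power iteration

## 1 Introduction

PageRank ranks the nodes of a graph by the distribution of a random walk that follows a link with probability $c$ and otherwise restarts from a personalization vector $v$. Each step of power iteration reads the whole transition matrix $P$, and the work is repeated for each new $v$. It is therefore useful to have a sparse matrix that can stand in for $P$.

Liu, Li and Cheng [11] introduced two such schemes, direct sampling in power iteration (DSPI) and adaptive sampling in power iteration (ASPI). For a sample of $s$ entries and $K$ iterations, their main theorem [11, Theorem 5 and Eq. (10)] bounds the $\ell_2$ error of DSPI by a quantity of order

$$(1-c)\,\|v\|_2\sqrt{n/s}\ \sum_{j=1}^{K} j\,(c\|P\|_F)^j. \tag{1}$$

Their bound for ASPI contains the same powers. A stochastic matrix with $N$ nonzero entries has $\|P\|_F\ge n/\sqrt N$, so on large sparse graphs (1) grows exponentially in $K$.

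We keep both iterations and change the sampler. Our main result, Theorem 8, gives one sample with $s$ entries such that, for all $v$ simultaneously,

$$\|\tilde\pi-\pi\|_\infty=O(n/s),\qquad \|\tilde\pi-\pi\|_2=O\big(\sqrt{n/s}\big).$$

Here $s$ is at least a constant times $n$. There is no logarithmic factor, no factor $1/(1-c)$, and no assumption on the graph. The bounds improve further when $\pi$ is concentrated on few nodes, and they are optimal up to absolute constants. To our knowledge, the best earlier entrywise guarantees for a sampled matrix on general graphs need at least order $n\varepsilon^{-2}(1-c)^{-1}$ entries. We need $O(n/\varepsilon)$.

The proof does not add up errors along the walk. It encloses each coordinate of PageRank between a convex and a concave function. These functions are designed so that a few linear equations per node make Jensen's inequality survive the sampling. Computing the equations costs more than computing one PageRank vector, so the method is a preprocessing step for many personalization vectors.

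Section 2 reviews earlier work, and Section 3 describes the samplers. Section 4 bounds their error and cost. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related work

### 2.1 PageRank computation methods

Let $V$ be the set of $n$ nodes and $\Delta$ the set of probability vectors on $V$. Write $x(A)=\sum_{t\in A}x_t$. Let $\mathbf 1_A$ be the indicator vector of $A$, $\mathbf 1=\mathbf 1_V$ and $e_u=\mathbf 1_{\{u\}}$.

The entry $P_{wu}$ is the probability of moving from $u$ to $w$. We assume that dangling nodes have been given out-links, so $P$ is column-stochastic. It has $N$ nonzero entries, $d_u$ of them in column $u$. For $0\le c<1$ and $v\in\Delta$, PageRank is

$$\pi=\Pi v,\qquad \Pi=(1-c)(I-cP)^{-1}.$$

The columns $\pi_u=\Pi e_u$ satisfy the decomposition identity [10]

$$\pi_u=(1-c)e_u+c\sum_w P_{wu}\pi_w. \tag{2}$$

Power iteration sets $x^{(0)}=v$ and $x^{(i)}=cPx^{(i-1)}+(1-c)v$. It satisfies $\|x^{(K)}-\pi\|_1\le 2c^K$.

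A *sample* of $P$ is a column-stochastic matrix $\tilde P$ whose support is contained in that of $P$. Its *size* is its number of nonzero entries. A tilde marks quantities computed from samples. We measure errors against the tail mass

$$\sigma_k(x)=\min_{|S|\le k}x(V\setminus S),$$

which is concave on $\Delta$ and at most 1. Running times count exact arithmetic operations.

#### 2.1.1 Sampling the transition matrix

The sampler of [11] is the element-wise scheme of Achlioptas and McSherry [1]. Drawing independent successors of each state is standard for Markov decision processes [3, 16]. Rescaled to PageRank, those analyses use at least order $\varepsilon^{-2}(1-c)^{-1}$ draws per node for entrywise error $\varepsilon$.

Spectral sparsifiers of Eulerian graphs were introduced in [5]. Peng, Sachdeva, Zhang and Zhao [13] recently reached the optimal size $O(n/\varepsilon^2)$, and Anand [2] treats singular-value approximation. These guarantees concern weighted quadratic norms and differ in kind from ours. Vattani, Chakrabarti and Gurevich [17] preserve personalized PageRank on a chosen subset of nodes.

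#### 2.1.2 Sampling and sketching PageRank vectors

Sarlós et al. [14] use rounding and Count-Min sketches to store all vectors $\pi_u$ within $\varepsilon$ in space $n/\varepsilon$, up to logarithmic factors. This is the closest precedent for our size bound. Their output is a table of answers, whereas ours is a Markov chain on the original edges.

Weare and Webber [19] sparsify the iterates for a single $v$ and obtain an $\ell_2$ bound in terms of the tail mass, with a factor $1/(1-c)$. Yang et al. [20] show that estimating one vector entrywise by local queries takes $\Theta(\varepsilon^{-2})$ queries for fixed $c$.

Several of our tools are known. Algorithm 1 is the randomized Carathéodory reduction that underlies balanced survey sampling [7]. Matching one-step expectations of chosen functions is the value equivalence principle [9]. Upper bounds from hash buckets and the dyadic search for large entries come from [6]. Refinement of heavy buckets appears in [15], and point queries from codes in [12]. The new step is the construction in Section 3.2, where each node uses its own equations, $O(k)$ on average, and the choices of different nodes still yield one global bound.

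## 3 Sampling methods for PageRank

### 3.1 Balanced sampling of a matrix

Give each node $u$ a finite set $T_u\subset\mathbb R^V$ of *test vectors*. A sample is *balanced* on these sets if

$$\sum_w(\tilde P_{wu}-P_{wu})\langle a,\pi_w\rangle=0\qquad\text{for all }u\in V,\ a\in T_u. \tag{3}$$

The vectors $\pi_w$ belong to the original matrix, so (3) is linear in $\tilde P$. To solve it, apply Algorithm 1 to each column $Pe_u$ with $g_w=(\langle a,\pi_w\rangle)_{a\in T_u}$.

> **Algorithm 1: Balanced Sampling**
>
> Input: $\mu\in\Delta$ and vectors $g_w\in\mathbb R^D$.
>
> While the vectors $(1,g_w)$ with $\mu_w>0$ are linearly dependent:
>
> 1. Find $y\ne0$, supported in the support of $\mu$, with $\sum_w y_w(1,g_w)=0$.
> 2. Let $\theta_+$ and $\theta_-$ be maximal with $\mu+\theta_+y\ge0$ and $\mu-\theta_-y\ge0$.
> 3. With probability $\theta_-/(\theta_++\theta_-)$ replace $\mu$ by $\mu+\theta_+y$. Otherwise replace it by $\mu-\theta_-y$.
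>
> Output: $\mu$.

**Lemma 1** *Algorithm 1 gives a balanced sample with $E\tilde P=P$. Column $u$ has at most $|T_u|+1$ nonzero entries and takes $O(d_u(|T_u|+1)^2)$ operations. For any $r$ prescribed personalization vectors, linear programming gives a balanced sample of size at most $\sum_u(|T_u|+1)+rn$ that preserves their PageRank vectors exactly.*

Say that a vector $a$ *supports* a function $\Psi:\Delta\to\mathbb R$ at $x$ if $\langle a,y\rangle\ge\Psi(y)$ for all $y\in\Delta$, with equality at $y=x$. For concave $\Psi$, Jensen's inequality gives $\sum_w\pi_u(w)\Psi(e_w)\le\Psi(\pi_u)$. One equation per node transfers this inequality to the sample.

**Lemma 2** *Let $\tilde P$ be a sample and $\rho\ge0$. Suppose that for every $u$ a vector $a_u$ supports $\Psi$ at $\pi_u$ and satisfies $|\sum_w(\tilde P_{wu}-P_{wu})\langle a_u,\pi_w\rangle|\le\rho$. Then, for every $u$,*

$$\sum_w\tilde\pi_u(w)\Psi(e_w)\le\Psi(\pi_u)+\frac{\rho}{1-c}.$$

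### 3.2 Choosing the test vectors

Fix an integer $k\ge1$ and put $m=124k$. If $m\ge n$, we keep $P$ itself, so assume $m<n$. Set $J=\lceil\log_2(10+2\ln n)\rceil$ and

$$m_j=2^jm,\qquad \tau_j=1/m_j,\qquad \lambda_j=13+2j,\qquad \delta_j=4\sum_{i<j}\lambda_i\tau_i\qquad(0\le j\le J).$$

Since $\sum_{i\ge0}(13+2i)2^{-i}=30$, we have $\delta_J\le120/m$.

Take $m$ complete binary trees of depth $J$, and assign each node of $V$ independently to a uniformly random leaf. Each tree vertex of depth $j$ defines a *bucket of level $j$*, consisting of the nodes assigned below it. Let $A_j(t)$ be the bucket of level $j$ containing $t$.

The construction uses a function $\sigma$ and vectors $b_t$, chosen in one of two ways:

- In the *exact version*, $\sigma=\sigma_m$ and $b_t=e_t$.
- In the *fast version*, $\sigma\equiv1$ and $e_t\le b_t\le e_t+\tau_J\mathbf 1$. The vectors $b_t$ are specified in the proof of Theorem 6.

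In both versions, for all $x\in\Delta$,

$$\sigma(x)\ge\sigma_m(x),\qquad x_t\le\langle b_t,x\rangle\le x_t+\tau_J\sigma(x). \tag{4}$$

Moreover, $\sigma$ has a supporting vector $z(x)$ at $x$. In the exact version it is the indicator of the complement of $m$ largest coordinates of $x$. In the fast version it is $\mathbf 1$.

For a node $t$ and a bucket $A$ of level $j$, define

$$L_{t,j}(x)=\max\{0,\langle b_t,x\rangle-3\tau_j\sigma(x)\},\qquad R_A(x)=\sum_{t'\in A}\big(x_{t'}-L_{t',j}(x)\big),$$

$$U_{t,j}(x)=\delta_j\sigma(x)+x(A_j(t))-\sum_{t'\in A_j(t)\setminus\{t\}}L_{t',j}(x),\qquad U_t(x)=\min_{0\le j\le J}U_{t,j}(x).$$

Thus $U_{t,j}$ estimates $x_t$ by the mass of its bucket, after removing most of the other large coordinates. The penalty $\delta_j\sigma$ ensures that a fine bucket is used only if its parent gives a poor estimate.

A bucket $A$ of level $j<J$ is *overloaded* at $x$ if $R_A(x)>4\lambda_j\tau_j\sigma(x)$. A bucket is *open* if it has level 0 or its parent is overloaded. The set $T(x)$ consists of

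- the vector $z(x)$;
- the vector $\mathbf 1_A$ for each open bucket $A$;
- the vector $b_t$ whenever $A_j(t)$ is open and $L_{t,j}(x)>0$ for some $j$.

**Lemma 3** *For every $x\in\Delta$ and $t\in V$,*

$$x_t-\frac{3\sigma(x)}m\le L_{t,0}(x)\le x_t\le U_t(x)\le x_t+\frac{120\,\sigma(x)}m+R_{A_J(t)}(x). \tag{5}$$

*Each of $U_t$ and $-L_{t,0}$ has a supporting vector at $x$ that is a multiple of $z(x)$ plus a signed sum of at most $n$ members of $T(x)$.*

### 3.3 Approximating PageRank by balanced samples

> **Algorithm 2: Balanced DSPI**
>
> 1. Draw the buckets and set $T_u=T(\pi_u)$ for each $u$.
> 2. Compute a balanced sample $\tilde P$ by Lemma 1.
> 3. For any requested $v$, start from $x=v$ and repeat $x\leftarrow c\tilde Px+(1-c)v$.

When the sample may change between iterations, hashing is unnecessary. Each sample can take account of the error of those already chosen.

> **Algorithm 3: Balanced ASPI**
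>
> 1. Set $B_0=I$. For $j=1,\dots,K$, let column $u$ of $Q_j$ be a vertex of the polytope
> $$\big\{\mu\in\Delta:\ \operatorname{supp}\mu\subseteq\operatorname{supp}Pe_u,\ \ \|B_{j-1}\mu-P^je_u\|_\infty\le\sigma_k(P^je_u)/k\big\},$$
> and set $B_j=B_{j-1}Q_j$.
> 2. For any requested $c$ and $v$, start from $x=v$ and apply $x\leftarrow cQ_jx+(1-c)v$ for $j=K,K-1,\dots,1$.

## 4 Theoretical analysis of the sampling methods

### 4.1 Direct sampling

For direct sampling we bound the error of $\Pi$ itself, without estimating the powers of $P$.

**Theorem 4** *In either version, the following holds with probability at least $1/2$ over the buckets. The sets $T_u=T(\pi_u)$ satisfy*

$$\sum_u(|T_u|+1)\le26mn,\qquad \max_u(|T_u|+1)\le 10m+3J\ln(5nJ), \tag{6}$$

*and every sample balanced on them satisfies $\|\tilde\pi_u-\pi_u\|_\infty\le123\,\sigma(\pi_u)/m$ for all $u$.*

### 4.2 Adaptive sampling for matrix power

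The next result replaces [11, Theorem 4]. Its bound is at most $1/k$ for every power.

**Theorem 5** *The polytopes in Algorithm 3 are nonempty, and each column of each $Q_j$ has at most $4k+1$ nonzero entries. For all $0\le j\le K$ and $v\in\Delta$,*

$$\|B_jv-P^jv\|_\infty\le\sigma_k(P^jv)/k. \tag{7}$$

### 4.3 Cost of sampling

The exact version of Algorithm 2 computes $\Pi$, and Algorithm 3 solves $nK$ linear programs. Both take polynomial time, after which an iteration costs $O(nk)$. The fast version avoids computing $\Pi$.

**Theorem 6** *A randomized algorithm using $Nk^2\log^{O(1)}(n/(1-c))$ expected operations returns a sample of size $O(nk)$, with $O(k+\log n\log\log n)$ entries per column. With high probability, $\|\tilde\pi-\pi\|_\infty\le1/k$ for all $v\in\Delta$.*

If only one pass over $P$ is affordable, as in [11], an elementary coupling already removes the exponential factor from (1). The resulting guarantee is in mean square and depends on $c$.

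**Proposition 7** *Let column $u$ of $\tilde P$ be the empirical distribution of $k$ independent draws from $Pe_u$, independently for each $u$. For each $v\in\Delta$,*

$$E\|\tilde\pi-\pi\|_2^2\le\frac{5c^2}{(1-c)^2k}.$$

### 4.4 Error of the PageRank approximation

**Theorem 8 (Main theorem)** *There is an absolute constant $C$ such that the following holds for every column-stochastic $P$ and every integer $k\ge1$.*

*(a) For every $c\in[0,1)$, one can compute in expected polynomial time a sample of size at most $Cnk$ such that, for all $v\in\Delta$ and $1\le p\le\infty$,*

$$\|\tilde\pi-\pi\|_p\le\frac{4^{1/p}\,\sigma_k(\pi)}{k^{1-1/p}}. \tag{8}$$

*Stopping DSPI after $K$ iterations adds at most $2c^K$. One may also require either one of the following:*

- *every column has $O(k+\log n\log\log n)$ nonzero entries;*
- *$\tilde\pi=\pi$ for $k$ prescribed personalization vectors, such as the uniform vector.*

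*(b) The samples in Algorithm 3 have at most $4k+1$ entries per column and do not depend on $c$ or $v$. For all $c$, $v$ and $p$, the $\ell_p$ error of its output is at most the right side of (8) plus $6c^K$.*

In particular, the errors in (8) for $p=\infty,2,1$ are at most $\sigma_k(\pi)/k$, $2\sigma_k(\pi)/\sqrt k$ and $4\sigma_k(\pi)$.

The sample in (a) depends on $c$. At a logarithmic cost, one sample serves a whole range of damping factors.

**Corollary 9** *For $0<\varepsilon,\gamma\le1/2$, there is a sample of size $O(n\varepsilon^{-1}\log(1/\varepsilon)\log(1/\gamma))$ with $\|\tilde\pi-\pi\|_\infty\le\varepsilon$ for all $v\in\Delta$ and all $c\in[0,1-\gamma]$.*

## 5 Worst-case results

The bound (8) is optimal even for unweighted graphs. Its entrywise form remains optimal when new edges may be added, at least for $k=O(\sqrt n)$.

**Theorem 10** *Let $0<c<1$.*

*(a) For $n\ge8k$, there is an unweighted graph on $n$ nodes such that every sample of size at most $nk$ has a node $u$ with*

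$$\|\tilde\pi_u-\pi_u\|_p\ge\frac{c}{4k^{1-1/p}}\ge\frac{\sigma_k(\pi_u)}{4k^{1-1/p}}\qquad(1\le p\le\infty).$$

*There is also a $v\in\Delta$ with $\|v\|_2\le2/\sqrt n$ and $\|\tilde\pi-\pi\|_\infty\ge c/(4k)$.*

*(b) For even $n\ge4$ and an integer $1\le d\le\sqrt{n/2}$, there is an unweighted graph on $n$ nodes with the following property. Every column-stochastic $\tilde P$, with any support, that satisfies $\max_u\|\tilde\pi_u-\pi_u\|_\infty<c/(2d)$ has at least $nd/48$ nonzero entries.*

Since $\pi_u(u)\ge1-c$, we always have $\sigma_k(\pi_u)\le c$. By convexity, the largest error over $v$ occurs at some $e_u$. Theorems 8(a) and 10(a) therefore give, for $Cn\le s\le n^2/16$,

$$\sup_P\ \min_{\text{samples of size}\,\le s}\ \max_{v\in\Delta}\ \|\tilde\pi-\pi\|_p=\Theta\big(c\,(n/s)^{1-1/p}\big),$$

with absolute constants. The last statement of Theorem 10(a) shows that a bound free of $n$ cannot retain the factor $\|v\|_2$ in (1).

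## 6 Conclusion

Balanced sampling replaces the exponential error bounds for DSPI and ASPI by bounds that do not grow with the graph, the damping factor or the number of iterations. For direct sampling, the worst-case trade-off between size and error is determined up to a constant in every $\ell_p$ norm.

Our constants are large, and we report no experiments. The fast construction gives error $1/k$; the tail bound and the exact preservation of prescribed vectors use slower, polynomial-time constructions. We do not know whether the logarithms in Corollary 9 are necessary.

## 7 Appendix

### Proof of Lemma 1

The entries of $y$ sum to zero, so $\theta_+$ and $\theta_-$ are positive and finite. Each step preserves $\sum_w\mu_w(1,g_w)$, has mean zero, and removes at least one entry. At termination the remaining vectors are independent in $\mathbb R^{D+1}$, so there are at most $D+1$ of them.

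For the running time, insert the vectors one at a time, maintain a QR factorization of the retained ones, and perform a step whenever a dependency appears. Each vector is inserted once and deleted at most once, at a cost of $O((D+1)^2)$.

For the last claim, consider the samples that satisfy (3) and $\tilde P\pi=P\pi$ for the $r$ prescribed PageRank vectors $\pi$. They form a polytope containing $P$, defined by nonnegativity and at most $\sum_u(|T_u|+1)+rn$ equations. A vertex has at most that many nonzero entries. Each prescribed $\pi$ satisfies $\pi=c\tilde P\pi+(1-c)v$, whose unique solution is $\tilde\pi$. □

### Proof of Lemma 2

Put $\phi_u=\Psi(\pi_u)=\langle a_u,\pi_u\rangle$ and $\psi_u=\Psi(e_u)$. By (2) and the hypotheses,

$$\begin{aligned}\phi_u&\ge(1-c)\langle a_u,e_u\rangle+c\sum_w\tilde P_{wu}\langle a_u,\pi_w\rangle-\rho\\&\ge(1-c)\psi_u+c\sum_w\tilde P_{wu}\phi_w-\rho.\end{aligned}$$

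Hence $\phi^T(I-c\tilde P)\ge(1-c)\psi^T-\rho\mathbf 1^T$. Multiply on the right by $(I-c\tilde P)^{-1}$, which is nonnegative and has column sums $1/(1-c)$. This gives $\phi^T\ge\psi^T\tilde\Pi-\rho\mathbf 1^T/(1-c)$. □

### Proof of Lemma 3

By (4) and $\tau_J\le\tau_j$,

$$0\le x_t-L_{t,j}(x)\le\min\{x_t,3\tau_j\sigma(x)\},\qquad L_{t,j}(x)>0\ \Rightarrow\ x_t>2\tau_j\sigma(x). \tag{9}$$

The difference $U_{t,j}(x)-x_t-\delta_j\sigma(x)$ is the sum defining $R_{A_j(t)}(x)$ with the term for $t$ omitted. All terms are nonnegative, so

$$x_t+\delta_j\sigma(x)\le U_{t,j}(x)\le x_t+\delta_j\sigma(x)+R_{A_j(t)}(x). \tag{10}$$

Inequalities (9) and (10) give (5).

If $L_{t,j}(x)=0$, the zero vector supports $-L_{t,j}$ at $x$. Otherwise $3\tau_jz(x)-b_t$ does. All buckets of level 0 are open, which proves the claim for $-L_{t,0}$.

Let $j$ be the smallest index minimizing $U_{t,j}(x)$. If $j\ge1$, then $U_{t,j}(x)<U_{t,j-1}(x)$, and (10) gives

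$$R_{A_{j-1}(t)}(x)>(\delta_j-\delta_{j-1})\sigma(x)=4\lambda_{j-1}\tau_{j-1}\sigma(x).$$

So $A_j(t)$ is open in every case. The vector

$$\delta_jz(x)+\mathbf 1_{A_j(t)}+\sum_{t'\in A_j(t)\setminus\{t\}:\ L_{t',j}(x)>0}\big(3\tau_jz(x)-b_{t'}\big)$$

supports $U_{t,j}$ at $x$ and has the stated form. It also supports $U_t$, because $U_t\le U_{t,j}$ with equality at $x$. □

### Proof of Theorem 4

*Counting test vectors.* Fix $x\in\Delta$ and put

$$y_{t,j}=\min\{1,\ x_t/(\tau_j\sigma(x))\}.$$

If $\sigma(x)=0$, let $y_{t,j}$ be 1 when $x_t>0$ and 0 otherwise. For a bucket $A$ of level $j$, put $Y_A=\sum_{t\in A}y_{t,j}$. Treating the $m$ largest coordinates separately, and using (4) and (9), we obtain

$$\sum_ty_{t,j}\le m+m_j\le2m_j,\qquad R_A(x)\le3\tau_j\sigma(x)Y_A. \tag{11}$$

Define $T^+(x)$ in the same way as $T(x)$, with two changes. Replace "overloaded" by $Y_A>\lambda_j$, and replace $L_{t,j}(x)>0$ by $x_t>\tau_j\sigma(x)$. By (9) and (11), $T(x)\subseteq T^+(x)$.

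Level 0 contributes to $T^+(x)$ at most $m$ indicators and $2m$ vectors $b_t$. Now let $A$ have level $j<J$ and $Y_A>\lambda_j$. Its children contribute two indicators. Every vector $b_t$ that they contribute has $x_t>\tau_j\sigma(x)/2$, and hence $y_{t,j}\ge1/2$. Their total contribution is at most $2+2Y_A\le3Y_A$. Thus

$$|T^+(x)|\le1+3m+3\sum_{j<J}Z_j(x),\qquad Z_j(x)=\sum_{A\text{ of level }j}Y_A\,1[Y_A>\lambda_j]. \tag{12}$$

*Moments.* The numbers $y_{t,j}$ do not depend on the buckets. Nodes enter a given bucket of level $j$ independently, each with probability $\tau_j$. Since $e^{2y}-1\le(e^2-1)y$ on $[0,1]$, (11) gives

$$Ee^{2Y_A}\le\exp\Big((e^2-1)\tau_j\sum_ty_{t,j}\Big)\le e^{13}. \tag{13}$$

Consequently,

$$E\exp\big(Y_A1[Y_A>\lambda_j]\big)\le1+e^{-\lambda_j}Ee^{2Y_A}\le1+e^{-2j}.$$

When balls are thrown independently into bins, the membership indicators are negatively associated [8]. In particular, for nonnegative nondecreasing functions of the contents of distinct bins, the expectation of the product is at most the product of the expectations. Applied to the $m_j$ buckets of level $j$, this gives

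$$Ee^{Z_j(x)}\le e^{\nu_j},\qquad \nu_j=m(2/e^2)^j,\qquad \sum_{j\ge0}\nu_j\le1.4m.$$

Jensen's inequality gives $EZ_j(x)\le\nu_j$.

*The good event.* Consider the following three conditions.

1. $\sum_u\sum_{j<J}Z_j(\pi_u)\le7mn$.
2. $Z_j(\pi_u)\le\nu_j+\ln(5nJ)$ for all $u$ and all $j<J$.
3. $Y_A\le2^J$ for every $x=\pi_u$ and every bucket $A$ of level $J$.

By Markov's inequality and a union bound, each of the first two fails with probability at most $1/5$. By (13), the third fails with probability at most

$$nm2^Je^{13-2\cdot2^J}\le n^2e^{13-1.5\cdot2^J}\le e^{-2}/n<1/10.$$

Here we used $m<n$, $\xi\le e^{\xi/2}$ for $\xi=2^J$, and $2^J\ge10+2\ln n$. So all three hold with probability at least $1/2$. By (12), the first two imply (6), even for the larger sets $T^+(\pi_u)$. By (11), the third implies

$$R_A(\pi_u)\le3\sigma(\pi_u)/m\qquad\text{for all }u\text{ and all }A\text{ of level }J. \tag{14}$$

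*The error.* Let $\tilde P$ be balanced. By Lemma 3, we may apply Lemma 2 with $\rho=0$ to both $-L_{t,0}$ and $U_t$. Also, (5) gives $L_{t,0}(e_w)\le1[w=t]\le U_t(e_w)$. Therefore

$$L_{t,0}(\pi_u)\le\sum_w\tilde\pi_u(w)L_{t,0}(e_w)\le\tilde\pi_u(t)\le\sum_w\tilde\pi_u(w)U_t(e_w)\le U_t(\pi_u). \tag{15}$$

Combining (5), (14) and (15) proves the error bound. □

### Proof of Theorem 5

We first record an inequality. If $x,y\in\Delta$ and $\|y-x\|_\infty\le\sigma_k(x)/k$, then

$$\|y-x\|_1=2\sum_t\max\{0,x_t-y_t\}\le4\sigma_k(x). \tag{16}$$

Indeed, the $k$ largest coordinates of $x$ contribute at most $\sigma_k(x)$ to the sum, and so do the remaining coordinates.

We prove (7) by induction, the case $j=0$ being trivial. The case $j-1$ with $v=Pe_u$ shows that the polytope at step $j$ contains $Pe_u$. The choice of $Q_j$ gives (7) for $v=e_u$. The triangle inequality and concavity of $\sigma_k$ extend it to all $v\in\Delta$.

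Let $\mu$ be a vertex with support $S$, and put $x=P^je_u$. On the coordinates in $S$, the vector $\mu$ is determined by $\sum_w\mu_w=1$ and the tight error constraints. If $\sigma_k(x)>0$, then (16) shows that at most $4k$ error constraints are tight. If $\sigma_k(x)=0$, then $B_{j-1}\mu=x$ has at most $k$ nonzero coordinates. By nonnegativity all other rows of $B_{j-1}$ vanish on $S$, so the error constraints have rank at most $k$ there. In both cases $|S|\le4k+1$. □

### Proof of Theorem 6

We use the fast version. Here $\tilde O$ hides powers of $\log(n/(1-c))$.

*The vectors $b_t$.* Label the nodes by distinct binary strings of length $\ell=\lceil\log_2n\rceil$, and choose a prime $q\in[\ell m_J,2\ell m_J]$. For a string $\omega$ of length $h\le\ell$, let $[\omega]$ be the set of nodes with prefix $\omega$. Let $f_\omega$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $\omega$.

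For $\xi,\beta\in\mathbb F_q$, let $S_{h,\xi,\beta}$ be the union of the sets $[\omega]$ with $|\omega|=h$ and $f_\omega(\xi)=\beta$. Put

$$b_\omega=\frac1q\sum_{\xi\in\mathbb F_q}\mathbf 1_{S_{h,\xi,f_\omega(\xi)}}.$$

Polynomials of distinct strings of the same length agree at fewer than $\ell$ points. Hence $\mathbf 1_{[\omega]}\le b_\omega\le\mathbf 1_{[\omega]}+\tau_J\mathbf 1$. The strings of length $\ell$ give the vectors $b_t$.

*Linear systems.* There are $\tilde O(k^2)$ buckets and sets $S_{h,\xi,\beta}$. For each such set $S$, compute $\Pi^T\mathbf 1_S$ to entrywise accuracy

$$\zeta=(1-c)\tau_J/(8n).$$

This means solving $(I-cP^T)f=(1-c)\mathbf 1_S$. The matrix is row diagonally dominant, its diagonal entries lie in $[1-c,1]$, and its condition number is polynomial in $n/(1-c)$.

By [4, Corollary 1.2 and the reductions following it], a row diagonally dominant system with $N$ nonzero entries and condition number $\kappa$ can be solved to relative accuracy $\eta$, with high probability, in $N\log^{O(1)}(n\kappa/\eta)$ operations. The total cost is therefore $\tilde O(Nk^2)$. Afterwards, any $\pi_w(A)$ or $\langle b_\omega,\pi_w\rangle$ is available within $\zeta$ in $O(q)$ operations.

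*Finding the large coordinates.* Fix $x=\pi_u$. Search the tree of prefixes from its root, retaining and expanding $\omega$ only if the estimate of $\langle b_\omega,x\rangle$ exceeds $1.5\tau_J$. A retained prefix has $x([\omega])>\tau_J/4$, so at most $4m_J$ prefixes of each length are retained. The search costs $O(\ell m_Jq)=\tilde O(k^2)$.

Every node with $x_t>2\tau_J$ is retained. By (9), the nodes that are not retained have $L_{t,j}(x)=0$ for all $j$. We can thus estimate every $R_A(x)$ within $(n+1)\zeta\le\tau_J/4$, at a further cost of $\tilde O(k^2)$.

*Finding the test vectors.* Construct $\hat T_u$ by the rule for $T(x)$, with two changes. Declare a bucket of level $j$ overloaded if its estimated $R_A$ exceeds $3.5\lambda_j\tau_j$. In an open bucket of level $j$, include $b_t$ if $t$ was retained and the estimate of $\langle b_t,x\rangle$ exceeds $2.5\tau_j$.

Each original condition implies its replacement. In turn, the replacements imply $Y_A>\lambda_j$ and $x_t>\tau_j$, by (11) and (4). Therefore

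$$T(\pi_u)\subseteq\hat T_u\subseteq T^+(\pi_u).$$

In particular $|\hat T_u|\le1+4m_J$, since there are fewer than $2m_J$ buckets and at most $2m_J$ nodes with $y_{t,J}=1$.

Accept the buckets if the sets $\hat T_u$ satisfy (6) and every estimated $R_A(\pi_u)$ of level $J$ is at most $3/m+\tau_J/4$. Otherwise draw them again. The good event in the proof of Theorem 4 implies acceptance, so the expected number of trials is at most two. On acceptance, $R_A(\pi_u)\le3/m+\tau_J/2$ at level $J$.

*Sampling.* Run Algorithm 1 on the estimated inner products. Forming them and sampling take $O(Nm_J(q+m_J))=\tilde O(Nk^2)$ operations. Equation (3) now holds within $2\zeta$ for each test vector, and exactly for $\mathbf 1$.

By Lemma 3, Lemma 2 applies with $\rho=2n\zeta$. This adds $\rho/(1-c)=\tau_J/4$ to the outer inequalities of (15). The entrywise error of each $\tilde\pi_u$ is therefore at most

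$$123/m+3\tau_J/4\le124/m=1/k.$$

Convexity extends the bound to all $v$. □

### Proof of Proposition 7

View the draws at a node as $k$ slots. A walk in $\tilde P$ chooses a uniform slot index at each step. The vector $\tilde\pi$ is the law of the endpoint of such a walk, started from $v$, whose length equals $j$ with probability $(1-c)c^j$.

Run two such walks, independent given $\tilde P$, with lengths $\ell_1$ and $\ell_2$. Reveal each slot when it is first used. Unless a slot is used twice, the walks can be coupled to agree with two independent walks in $P$. Reuse requires two equal slot indices, so its probability is at most

$$\frac1kE\binom{\ell_1+\ell_2}2=3\theta,\qquad \theta=\frac{c^2}{(1-c)^2k}.$$

For a single walk the corresponding bound is $E\binom{\ell_1}{2}/k=\theta$.

The inner product of two distributions is the probability that independent draws from them coincide. Thus $E\|\tilde\pi\|_2^2\le\|\pi\|_2^2+3\theta$ and $E\langle\tilde\pi,\pi\rangle\ge\|\pi\|_2^2-\theta$. Expanding $\|\tilde\pi-\pi\|_2^2$ gives the claim. □

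### Proof of Theorem 8

(a) If $m\ge n$, take $\tilde P=P$. Otherwise use the exact version, and redraw the buckets until the three conditions in the proof of Theorem 4 hold. They can be checked from $\Pi$. Apply either sampler of Lemma 1, with $r=k$ for the second. By (6), the size is $O(nk)$ and the chosen additional requirement holds.

Since $\sigma_m\le\sigma_k$ and $\sigma_k$ is concave,

$$\|\tilde\pi-\pi\|_\infty\le\sum_uv_u\|\tilde\pi_u-\pi_u\|_\infty\le\frac1k\sum_uv_u\sigma_k(\pi_u)\le\frac{\sigma_k(\pi)}k.$$

Now (16) and $\|y\|_p\le\|y\|_1^{1/p}\|y\|_\infty^{1-1/p}$ give (8). Power iteration with $\tilde P$ is within $2c^K$ of $\tilde\pi$ after $K$ steps.

(b) Unrolling the iteration shows that the output is

$$\tilde x=(1-c)\sum_{j<K}c^jB_jv+c^KB_Kv.$$

The exact iterate $x^{(K)}$ is the same convex combination of the vectors $P^jv$. Theorem 5 and concavity give $\|\tilde x-x^{(K)}\|_\infty\le\sigma_k(x^{(K)})/k$. As in (a), it follows that

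$$\|\tilde x-x^{(K)}\|_p\le4^{1/p}k^{1/p-1}\sigma_k(x^{(K)}).$$

Finally, $\|x^{(K)}-\pi\|_1\le2c^K$, which also gives $\sigma_k(x^{(K)})\le\sigma_k(\pi)+c^K$. The triangle inequality completes the proof. □

### Proof of Corollary 9

Take $k=\lceil4/\varepsilon\rceil$ and $D=\lceil\log_4(6/\varepsilon)\rceil$. If $124k\ge n$, keep $P$. Otherwise, for a sample $\tilde P$ and nodes $t,u$, the error at damping factor $1-z$ is

$$F(z)=z\sum_{j\ge0}(1-z)^j(\tilde P^j-P^j)_{tu}.$$

Cover $[\gamma,1]$ by $O(\log(1/\gamma))$ intervals $[7a/8,9a/8]$ with $0<a\le8/9$. On the complex disc $|z-a|\le a/2$ we have $|1-z|\le1-a/2$ and $|z|\le3a/2$, so $|F|\le3$. By Cauchy's estimate, the Taylor polynomial $H$ of degree $D$ at $a$ is within $4^{-D}$ of $F$ on the interval.

Write $z=a+(a/8)\cos\theta$, and take a grid of $O(D)$ angles in $[0,\pi]$, including both ends, with spacing at most $1/D$. Bernstein's inequality bounds the derivative of a trigonometric polynomial of degree $D$ by $D$ times its maximum modulus. Hence the maximum of $|H|$ on the interval is at most twice its maximum on the grid.

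For the damping factor at each grid point, choose test sets as in Theorem 4. Apply Algorithm 1 to all the resulting equations together. The size is $O(nkD\log(1/\gamma))$, and $|F|\le1/k$ at every grid point. It follows that $|F|\le2/k+3\cdot4^{-D}\le\varepsilon$ on $[\gamma,1]$. □

### Proof of Theorem 10

(a) Take $4k$ sinks, each with only a self-loop. Let each of the other nodes, called sources, link to all sinks. There are at least $n/2$ sources, so in a sample of size at most $nk$ some source $u$ keeps at most $2k$ links. At least $2k$ sinks then have $\tilde\pi_u(t)=0$ and $\pi_u(t)=c/(4k)$. This gives the first inequality, and $\sigma_k(\pi_u)\le c$ gives the second.

Likewise, some sink $t$ keeps at most $n/4$ incoming links. Let $v$ be uniform on the sources that lost their link to $t$. There are at least $n/4$ of them, so $\|v\|_2\le2/\sqrt n$. The error at $t$ is $c/(4k)$.

(b) Put $h=n/2$. Consider all graphs with $h$ sinks and $h$ sources in which each source links to exactly $d$ sinks. Their number is

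$$\binom hd^h\ge(h/d)^{dh}\ge h^{dh/2}\ge n^{dh/4}.$$

Suppose that each has an approximation of the stated accuracy with at most $s$ nonzero entries. We may assume $s\le h^2$, since otherwise $s\ge nd/48$ already.

For a source $u$ and a sink $t$, the number

$$\det(I-c\tilde P)\,\big(\tilde\Pi_{tu}-c/(2d)\big)$$

is positive if $u$ links to $t$ and negative otherwise. Here the determinant is positive because $I-c'\tilde P$ is invertible for all $c'\in[0,c]$. These $h^2$ signs determine the graph.

There are at most $n^{2s}$ ways to choose $s$ positions containing the support of $\tilde P$. For each choice, Cramer's rule shows that the displayed numbers are polynomials of degree at most $n$ in $s$ variables. By Warren's theorem [18], $M\ge s$ real polynomials of degree at most $n$ in $s$ variables have at most $(4enM/s)^s$ sign patterns without zeros. For $M=h^2$ this is at most $n^{4s}$. Therefore $n^{6s}\ge n^{dh/4}$, which gives $s\ge nd/48$. □
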